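\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\top}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
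\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Masks on Which the Low Rank Quaternion Decomposition Algorithm Can Be Slow for Almost Every Gray Image}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate of the low rank quaternion decomposition algorithm of Chen, Qi, Zhang and Xu is governed by a Kurdyka-{\L}ojasiewicz exponent $\theta$. For all integers $r,N\ge2$, we construct a mask with $r+O(\log N)$ rows and columns on which, for almost every gray image, the rank $r$ model has an exact fit with $\theta=1-\frac1{2N}$. From almost every initial point near this fit, the error after $k$ iterations has exact order $k^{-1/(2N-2)}$, which matches their upper bound. The cause is noncommutativity. On every mask, for almost every gray image, all exact fits of the real and complex models have exponent $\frac12$. The same is true of the quaternion model for almost every color image.

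\medskip
\noindent\textbf{Key words.} quaternion matrices, image inpainting, Kurdyka-{\L}ojasiewicz exponent, convergence rate, lower bound.
\end{abstract}

\section{Introduction}

In 1996, Sangwine \cite{Sa96} represented color pixels by pure quaternions. Together with the matrix theory in Zhang \cite{Zh97}, this led to low rank quaternion models of images. In 2020, Chen, Qi, Zhang and Xu \cite{CQZX20} gave a low rank quaternion decomposition (LRQD) algorithm for inpainting; the calculus behind it was developed in \cite{QLWZ20}. Following Attouch and Bolte \cite{AB09}, they showed that a bounded LRQD sequence converges R-linearly if the Kurdyka-{\L}ojasiewicz (KL) exponent $\theta$ at its limit is $\frac12$, and at the rate $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise. The value of $\theta$ was left undetermined.

Recently, Josz and Ouyang \cite{JO26} computed the exponents at the global minimizers of real least squares matrix factorization. They are $\frac12$ and $\frac34$. Elhishi, Roux and d'Aspremont \cite{ERA26} found the worst exponent $1-\frac1{2L}$ for products of $L$ factors. For general polynomials, D'Acunto and Kurdyka \cite{DK05} gave a bound which is exponentially close to $1$ in the number of variables, and systems of repeated powers show that such exponents occur; see Koll\'ar \cite{Ko99}. These degenerate examples need special data. By Sard's theorem, a smooth least squares problem has exponent $\frac12$ at all its exact fits for almost every right-hand side \cite[Proposition 3.4]{JO26}. Also see \cite{DIL16,HY25} for generic quadratic growth and generic linear convergence. Thus one may expect that a little noise in the image rules out the sublinear case at exact fits.

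However, images fill only a proper subspace of the quaternion data space, and noise in the pixel values does not leave it. In this paper, we show that the expectation is false for gray images. For all $r,N\ge2$, we construct one mask with $r+O(\log N)$ rows and columns such that, for \emph{almost every} gray image, the rank $r$ model has an exact fit with
$$\theta=1-\frac1{2N}.$$
For every proximal parameter and almost every initial point near this fit, both the iterates and the inpainted images converge with exact order $k^{-1/(2N-2)}$. This is the bound of \cite{CQZX20}, so that bound cannot be improved even after discarding null sets of gray images and of initial points. For fixed $r$ and $n\times n$ images, we get $1-\theta=2^{-\Theta(n)}$, which is the worst order that any quaternion data can produce. The masks are specially designed, and the result is local in the initial point.

We also show why quaternions, gray data and $r\ge2$ appear. On every mask, for almost every gray image, all exact fits of the real and complex models have exponent $\frac12$. So do all exact fits of the quaternion model for almost every color image, and for $r=1$ if no observed entry is zero.

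The construction uses noncommutativity twice. First, a real quadratic without real roots has a sphere of quaternion roots; see Niven \cite{Ni41}. We use such spheres to force an \emph{unobserved} entry to be real, for almost all observed gray levels. This supplies equations whose right-hand side stays exactly zero under noise. Second, the rule $\ii\jj=\kk$ lets these equations multiply small quantities, with no linear error term. The encoding of arithmetic by planar configurations in the second step goes back to von Staudt, and was used by Mn\"ev \cite{Mn88}.

The next section collects preliminaries. In Section 3, we force an entry to be real. In Section 4, we construct the masks. The exact convergence rate and the main result, Theorem \ref{main}, are in Section 5. Section 6 treats the cases with exponent $\frac12$, and Section 7 contains some final remarks.

\section{Preliminary}

\subsection{Quaternions}

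As in \cite{CQZX20}, $\Q$ denotes the quaternions. We write $\bar x$ and $\im x=\frac12(x-\bar x)$ for the conjugate and the imaginary part of $x\in\Q$. For a pure quaternion $\iota$ with $|\iota|=1$, the set $\C_\iota=\R+\R\iota$ is a field isomorphic to $\C$. Its orthogonal complement $\C_\iota^\perp$ is invariant under multiplication by $\C_\iota$ on either side, and
\begin{equation}\label{twist}
hz=\bar zh\qquad\text{for } h\in\C_\iota^\perp,\ z\in\C_\iota .
\end{equation}

Quaternion matrices carry the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$ and the Frobenius norm $\|\cdot\|$. Dimensions, derivatives and analyticity are understood over $\R$, and ``almost every'' refers to Lebesgue measure. We write $g\asymp h$ if $C^{-1}h\le g\le Ch$ for some constant $C>0$, near the point in question or for all large $k$.

A \emph{color image} is a matrix of pure quaternions. A \emph{gray image} is a matrix $G(\ii+\jj+\kk)$ with $G$ real. Statements about almost every $G\in\R^{m\times n}$ apply in particular to gray levels in $[0,1]$.

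\subsection{The LRQD Algorithm}

Let $D\in\Q^{m\times n}$. The \emph{mask} $\Omega$ is the set of observed positions, $\Omega_C$ is its complement, and $X_\Omega$ is $X$ with the entries outside $\Omega$ set to zero. The model of \cite{CQZX20} is
\begin{equation}\label{model}
\min_{A\in\Q^{m\times r},\,B\in\Q^{r\times n},\,X\in\Q^{m\times n}}\left\{f(A,B,X)\equiv\frac12\|AB-X\|^2: X_\Omega=D_\Omega\right\}.
\end{equation}
Denote $\W=(A,B)$, $\Z=(A,B,X)$ and
$$R(\W)=(AB-D)_\Omega,\qquad F(\W)=\frac12\|R(\W)\|^2 .$$
Then $\nabla F=(RB^*,A^*R)$. Given $\lambda>0$, one LRQD iteration sets $X=AB-R$ and computes
\begin{equation}\label{alg}
A^+=(XB^*+\lambda A)(BB^*+\lambda I_r)^{-1},\quad
B^+=\left((A^+)^*A^++\lambda I_r\right)^{-1}\left((A^+)^*X+\lambda B\right).
\end{equation}
This generates $\Z^{(k)}=(A^{(k)},B^{(k)},X^{(k)})$, with $f(\Z^{(k)})=F(\W^{(k)})$. A sequence which reaches a fixed point is continued as a constant sequence.

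We call $\W^\#$ an \emph{exact fit} if $R(\W^\#)=O$. Then $\Z^\#=(A^\#,B^\#,A^\#B^\#)$ is a global minimizer of (\ref{model}). The KL inequality at a stationary point $\Z^\#$ states that, for some $\mu>0$ and all feasible $\Z$ near $\Z^\#$,
\begin{equation}\label{KL}
|f(\Z)-f(\Z^\#)|^\theta\le\mu\|\Pi(\nabla f(\Z))\|,
\end{equation}
where $\Pi$ projects onto the feasible directions. The \emph{KL exponent} is the infimum of the admissible $\theta\in[\frac12,1)$. It does not depend on the coordinates. On the feasible set, $A$, $B$ and $(X-AB)_{\Omega_C}$ are coordinates, and $f=F+\frac12\|(X-AB)_{\Omega_C}\|^2$. Hence, at an exact fit, (\ref{KL}) is equivalent to $F^\theta\le\mu'\|\nabla F\|$ for some $\mu'>0$.

The next theorem is taken from \cite[Lemma 5.3, Theorems 5.5, 5.8 and 5.9]{CQZX20}.

\begin{Thm}[Chen, Qi, Zhang and Xu 2020]\label{source}
Every LRQD sequence satisfies
\begin{equation}\label{descent}
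f(\Z^{(k)})-f(\Z^{(k+1)})\ge\frac{\min\{\lambda,1\}}2\|\Z^{(k+1)}-\Z^{(k)}\|^2 .
\end{equation}
If it is bounded, it converges to a stationary point. If (\ref{KL}) holds there, the convergence is R-linear for $\theta=\frac12$, and the error is $O(k^{-(1-\theta)/(2\theta-1)})$ for $\frac12<\theta<1$.
\end{Thm}

We also use the following bound \cite{DK05}.

\begin{Thm}[D'Acunto and Kurdyka 2005]\label{DK}
Let $p$ be a real polynomial of degree $d\ge2$ in $\ell$ variables with $p(\0)=0$ and $\nabla p(\0)=\0$. Then $|p|^\theta\le\mu\|\nabla p\|$ near $\0$ for some $\mu>0$, with $\theta=1-1/(d(3d-3)^{\ell-1})$.
\end{Thm}

\subsection{The Order of a Zero}

All maps, manifolds and coordinates in this subsection are analytic, and all statements are local.

\begin{Def}
Let $\Phi$ be a map into a Euclidean space with $\Phi(\vw^\#)=\0$. We say that $\Phi$ has \emph{order $N$} at $\vw^\#$ if there are coordinates $(\vy,t,\vz)$ centered at $\vw^\#$, with $t\in\R$, such that
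$$\|\Phi\|\asymp\|\vy\|+|t|^N .$$
We say that $\Phi$ is \emph{clean} at $\vw^\#$ if it vanishes on a submanifold $S$ through $\vw^\#$ whose tangent space at $\vw^\#$ is the kernel of $d\Phi(\vw^\#)$.
\end{Def}

If $\Phi$ is clean, then $\|\Phi\|\asymp\operatorname{dist}(\cdot,S)$. So $S$ is its zero set, and $\Phi$ is clean at all nearby points of $S$. A submersion is clean at each of its zeros.

\begin{Lem}\label{calc}
(a) If $\pi$ is a submersion and $\Phi$ has order $N$, or is clean, at $\pi(\vw^\#)$, then $\Phi\circ\pi$ has the same property at $\vw^\#$.

(b) Let $\Phi_1$ be clean with zero set $S$. If $\Phi_2|_S$ has order $N$, or is clean, then $(\Phi_1,\Phi_2)$ has the same property.

(c) Let $\Phi(\vw,\vv)$ be clean with zero set $S$, and let $h(\vw)$ be a submersion. Suppose that $(\vw,\vv)\mapsto\vw$ restricts to a submersion from $S$ to $\{h=\0\}$. Then there is a map $\vy(\vw,\vv)$, with $\partial\vy/\partial\vv$ surjective, such that $\|\Phi\|\asymp\|h\|+\|\vy\|$.
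\end{Lem}
\begin{proof}
(a) A submersion is a projection in suitable coordinates.

(b) In coordinates $(\vw,\vw')$ with $S=\{\vw'=\0\}$, we have $\|(\Phi_1,\Phi_2)\|\asymp\|\vw'\|+\|\Phi_2(\vw,\0)\|$. Also, $d(\Phi_1,\Phi_2)$ and $d(\Phi_2|_S)$ have the same kernel.

(c) Let $p$ be the rank of $\partial\Phi/\partial\vv$ at the given point. Let $\vy$ consist of $p$ real components of $\Phi$ with $\partial\vy/\partial\vv$ surjective. By the assumptions, $\dim S=\dim\{h=\0\}+\dim\vv-p$. The zero set of the submersion $(h,\vy)$ has this dimension and contains $S$. So it equals $S$, and both sides are comparable to the distance from $S$.
\end{proof}

\section{Forcing an Unobserved Entry to Be Real}

In this section, $r=2$ and the data are real. We name a row index by the corresponding row $\va\in\Q^{1\times2}$ of $A$, and a column index by the corresponding column $\vb\in\Q^{2\times1}$ of $B$. An observed position then prescribes the product $\va\vb$.

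A \emph{link} between $\va$ and $\vb$ consists of a new row $\va'$, a new column $\vb'$, one observation $\va'\vb=g$, and eleven \emph{blocks}. Each block has its own new rows $\vp,\vp_1,\vp_2$, its own new columns $\vq,\vq_1,\vq_2$, and twelve observations:
\begin{equation}\label{ten}
\begin{pmatrix}\va\\ \vp\end{pmatrix}(\vq_1\ \vq_2)=P,\qquad
\begin{pmatrix}\vp_1\\ \vp_2\end{pmatrix}(\vb'\ \vq)=P',\qquad
\vp\vb=d,\qquad \va'\vq=d',
\end{equation}
\begin{equation}\label{two}
\vp_1\vq_1=e_1,\qquad \vp_2\vq_2=e_2 .
\end{equation}
Thus a link has $34$ new rows, $34$ new columns and $133$ real data. The product $\va\vb$ is not observed. For each block and $l=1,2$, let
$$\alpha_l=\frac{P'_{l2}}{P'_{l1}},\qquad\beta_l=\frac{P_{2l}}{P_{1l}},\qquad\kappa_l=\frac{e_l}{P'_{l1}P_{1l}},\qquad\sigma=\frac g{dd'}.$$
Discarding a null set, we assume that all data are nonzero, $\alpha_1\ne\alpha_2$ and $\beta_1\ne\beta_2$.

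The blocks share three quaternion unknowns
$$\gamma=(\va\vb')^{-1},\qquad u=\va\vb,\qquad v=\va'\vb'.$$
Each block has two more, $x=-\gamma(\va\vq)$ and $y=-(\vp\vb')\gamma$. Let
$$s=(d'+vx)^{-1}(g-v\gamma u)(d+yu)^{-1}.$$
We work where $\gamma$ and $s$ are defined and nonzero.

\begin{Lem}\label{reduce}
Suppose that $\va,\vb,\va',\vb',x,y$ are given, with $\va'\vb=g$. Then (\ref{ten}) has a unique solution, which depends analytically on them. At this solution, the residuals of (\ref{two}) are nonzero constant real multiples of
\begin{equation}\label{Psi}
\Psi_l=(x+\alpha_l)\,s\,(y+\beta_l)+\gamma-\kappa_l,\qquad l=1,2.
\end{equation}
\end{Lem}
\begin{proof}
The matrix
$$U=\begin{pmatrix}\va\\ \va'\end{pmatrix}(\vb'\ \vb)=\begin{pmatrix}\gamma^{-1}&u\\ v&g\end{pmatrix}
=\begin{pmatrix}1&0\\ v\gamma&1\end{pmatrix}\begin{pmatrix}\gamma^{-1}&0\\0&g-v\gamma u\end{pmatrix}\begin{pmatrix}1&\gamma u\\0&1\end{pmatrix}$$
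is invertible. So $\vp$ is determined by $(\vp\vb',\vp\vb)=(-y\gamma^{-1},d)$, and $\vq$ by $(\va\vq,\va'\vq)=(-\gamma^{-1}x,d')$. Moreover,
$$\vp\vq=(-y\gamma^{-1},d)\,U^{-1}(-\gamma^{-1}x,d')^\T=y\gamma^{-1}x+s^{-1}.$$
Hence
$$T=\begin{pmatrix}\va\\ \vp\end{pmatrix}(\vb'\ \vq)=\begin{pmatrix}1&0\\-y&1\end{pmatrix}\begin{pmatrix}\gamma^{-1}&0\\0&s^{-1}\end{pmatrix}\begin{pmatrix}1&-x\\0&1\end{pmatrix},\qquad
T^{-1}=\begin{pmatrix}\gamma+xsy&xs\\ sy&s\end{pmatrix}.$$
Since $T$ is invertible, (\ref{ten}) determines $\vp_l$ and $\vq_l$, and $\vp_l\vq_l=(P'T^{-1}P)_{ll}$. Expanding gives $\vp_l\vq_l-e_l=P'_{l1}P_{1l}\Psi_l$.
\end{proof}

Let $\Psi$ collect the $22$ functions (\ref{Psi}). Its variables are $\gamma,u,v$ and the eleven pairs $(x,y)$, all ranging over quaternions.

\begin{Lem}\label{cleanlem}
For almost all data of a link, $\Psi$ has a zero with $u=v=0$ at which it is clean. On its zero set $S_0$ near this point, $\gamma,u,v$ are real, and $(\gamma,u,v):S_0\to\R^3$ is a submersion.
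\end{Lem}
\begin{proof}
(1) We first choose the zero. Let $u=v=0$, so that $s=\sigma$, and let $\gamma$ be real. In a block, write $x_l=x+\alpha_l$, $y_l=y+\beta_l$ and $w_l=\kappa_l-\gamma$. If $w_1w_2\ne0$, its equations are $\sigma y_l=w_lx_l^{-1}$. They have a solution $y$ exactly when
\begin{equation}\label{rat}
\sigma(\beta_1-\beta_2)=w_1x_1^{-1}-w_2x_2^{-1},
\end{equation}
that is, when
$$\sigma(\beta_1-\beta_2)x_1x_2-\kappa_1x_2+\kappa_2x_1=(\alpha_1-\alpha_2)\gamma .$$
No root of this equation has $x_1x_2=0$. It has the form $\varphi(x)=\gamma$, where $\varphi$ is a real quadratic independent of $\gamma$.

At least six of the eleven quadratics have leading coefficients of the same sign. Take for $\gamma$ an integer of the opposite sign and of large modulus. Then every block has $w_1w_2\neq0$ and simple complex roots, and at least six blocks have nonreal roots. Call these the \emph{nonreal} blocks, and let $\nu\ge6$ be their number. Put $\iota=\ii$ in three nonreal blocks and $\iota=\jj$ in the remaining nonreal blocks. In each, take the root $x\in\C_\iota$ with positive $\iota$-component. Then $y\in\C_\iota$ is nonreal as well. In all other blocks, take a real root.

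(2) We now linearize. Let $\eta=-\delta s/\sigma=y\,\delta u/d+\delta v\,x/d'$. Multiply $\delta\Psi_l=0$ by $x_l^{-1}$ on the left and by $(\sigma y_l)^{-1}=x_l/w_l$ on the right. We get
\begin{equation}\label{lin}
x_l^{-1}\delta x+\frac\sigma{w_l}\,\delta y\,x_l+\frac1{w_l}\,x_l^{-1}\delta\gamma\,x_l=\eta,\qquad l=1,2 .
\end{equation}
For $\delta x,\delta y$ commuting with $x$, the coefficient matrix of $(\delta x,\delta y)$ has determinant
\begin{equation}\label{det}
\frac{\sigma x_1x_2}{w_1w_2}\left(\frac{w_1}{x_1^2}-\frac{w_2}{x_2^2}\right)\ne0,
\end{equation}
because $x$ is a simple root of (\ref{rat}).

By (\ref{det}) and the implicit function theorem, for all nearby real $(\gamma,u,v)$, each block has a solution in $\C_\iota^2$ or $\R^2$ respectively, depending analytically on $(\gamma,u,v)$. All coefficients are then real. So, in each nonreal block separately, we may replace $\iota$ by any nearby unit pure quaternion. Since $\im x\ne0$ there, we obtain a manifold $S_0$ of zeros, of dimension $3+2\nu$, on which $(\gamma,u,v)$ is a submersion to $\R^3$. It remains to show that $\dim\ker d\Psi\le3+2\nu$.

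(3) Consider a nonreal block, and let $\perp$ denote components in $\C_\iota^\perp$. The imaginary part of (\ref{rat}) shows that $\omega=w_l/|x_l|^2$ is the same for $l=1,2$. Thus $\bar x_l/w_l=x_l^{-1}/\omega$. By (\ref{twist}), the $\perp$-component of (\ref{lin}), multiplied on the left by $x_l$, is
\begin{equation}\label{perp}
\delta x^\perp+\frac\sigma\omega\,\delta y^\perp+\frac1\omega\,x_l^{-1}\delta\gamma^\perp=x_l\,\eta^\perp,\qquad l=1,2.
\end{equation}
Subtracting these two equations gives $\delta\gamma^\perp=-\omega x_1x_2\eta^\perp$, that is,
\begin{equation}\label{obstr}
\delta\gamma^\perp+\frac{\omega x_1x_2y}{d}\,\delta u^\perp+\frac{\omega x_1x_2\bar x\sigma d}{g}\,\delta v^\perp=0 .
\end{equation}

Use $(d,\sigma)$ instead of $(d,d')$ as coordinates for the data of each block. Then $x$, $y$ and $\omega$ do not depend on $d$. For a fixed integer $\gamma$ and three fixed nonreal blocks, the coefficient matrix of (\ref{obstr}) has rows $(1,a_j/d_j,b_jd_j)$, $j=1,2,3$. Here $a_j,b_j$ are nonzero complex numbers independent of $d_1,d_2,d_3$. The six terms of its determinant carry distinct monomials $d_i/d_j$, so it is nonzero for almost all real $(d_1,d_2,d_3)$. There are countably many choices of $\gamma$ and of the triple. By Fubini's theorem, for almost all data, all these determinants are nonzero whenever they are defined.

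The three blocks with $\iota=\ii$ now give $\delta\gamma,\delta u,\delta v\in\C_\ii$. Three blocks with $\iota=\jj$ give $\delta\gamma,\delta u,\delta v\in\C_\jj$. Hence these three variations are real. Suppose that they vanish. By (\ref{det}), $\delta x=\delta y=0$ in each real block, and $\delta x,\delta y\in\C_\iota^\perp$ in each nonreal block. There (\ref{perp}) gives $\delta x=-\sigma\delta y/\omega$, which leaves two dimensions. Thus $\dim\ker d\Psi\le3+2\nu$.
\end{proof}

Let $\vv$ denote the new rows and columns of a link, and let $\Phi(\va,\vb,\vv)$ be the vector of its $133$ residuals.

\begin{Thm}\label{link}
For almost all real data of a link, there is $u_0>0$ with the following property. Suppose that $\va^\#$ and $\vb^\#$ are nonzero, $\va^\#\vb^\#$ is real and $|\va^\#\vb^\#|<u_0$. Then $\Phi$ has a zero $(\va^\#,\vb^\#,\vv^\#)$, near which
$$\|\Phi(\va,\vb,\vv)\|\asymp|\im(\va\vb)|+\|\vy(\va,\vb,\vv)\|$$
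for an analytic map $\vy$ with $\partial\vy/\partial\vv$ surjective.
\end{Thm}
\begin{proof}
For small $u_0$, Lemma \ref{cleanlem} gives a point of $S_0$ with $u=\va^\#\vb^\#$ and $v=0$, at which $\Psi$ is clean and $(\gamma,u,v)$ is a submersion on $S_0$. The nonempty open set $\{\vb':\va^\#\vb'\ne0\}$ is not contained in $\vb^\#\Q$. So we can choose $\vb'$ with $(\vb'\ \vb^\#)$ invertible and, after scaling on the right, $\va^\#\vb'=\gamma^{-1}$. Define $\va'$ by $\va'(\vb'\ \vb^\#)=(0,g)$. Lemma \ref{reduce} supplies the rest of $\vv^\#$.

The residuals of $\va'\vb=g$ and of all the equations (\ref{ten}) form a submersion. To see this, vary $\va'$, then $\vp$ and $\vq$, and then $\vp_l$ and $\vq_l$. The zero set of this submersion is parametrized by the pairs $(x,y)$ and by $\va,\vb,\va',\vb'$ subject to $\va'\vb=g$. It maps submersively to the variables of $\Psi$, since $U$ is a product of two invertible matrices. By Lemmas \ref{calc}(a), \ref{calc}(b) and \ref{reduce}, $\Phi$ is clean, and its zero set $S$ is the preimage of $S_0$.

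On $S$ we have $\im(\va\vb)=0$. Conversely, for nearby $(\va,\vb)$ with $\im(\va\vb)=0$, the choices in the first paragraph can be made analytically in $(\va,\vb)$. So the projection from $S$ to $\{\im(\va\vb)=0\}$ has a local section through our point, and is a submersion. Finally, $\im(\va\vb)$ is a submersion because $\vb^\#\ne\0$. Apply Lemma \ref{calc}(c).
\end{proof}

\section{Masks with an Exact Fit of Order $N$}

By Theorem \ref{link}, we may impose conditions $\im(\va\vb)=0$. We now build a set $\Gamma$ of positions for which $\im(AB)_\Gamma$ has a zero of order $N$, still with $r=2$. The real parts of these products cannot be prescribed, so the construction must work for all nearby values of them.

We say that a row and a column are \emph{joined} if their position is in $\Gamma$. Each row and column is given a \emph{base value}, and we work near these values. Start with columns $\vc_1,\vc_2$ with base values $(1,0)^\T$, $(0,1)^\T$. With $K=(\vc_1\ \vc_2)$, the map $(A,B)\mapsto(AK,K^{-1}B)$ preserves $AB$ and is a submersion onto $\{K=I_2\}$. By Lemma \ref{calc}(a), we may fix $K=I_2$.

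Add three \emph{input rows} with base values $(\ii,0),(\jj,0),(\kk,0)$, each joined to $\vc_2$. Denote their first entries by $h_1,h_2,h_3$, and let $\iota_j=\im h_j/|\im h_j|$. Every further row or column will be \emph{tied} to two earlier ones of the other kind. This means that it is joined to both, that their base values form an invertible matrix, and that the two products are real at the base values.

Let $\Gamma_0$ be the set of all positions joined in these ways. A tied vector is determined by its two products. So $h_1,h_2,h_3$ and the products on $\Gamma_0$ are local coordinates. Hence $\im(AB)_{\Gamma_0}$ is a submersion, and its zero set $S$ has as coordinates $h_1,h_2,h_3$ and the real products on $\Gamma_0$. The key property is the following.
\begin{quote}
$(*)$ At a point of $S$, a vector tied to two vectors with entries in a field $\C_\iota$ also has entries in $\C_\iota$.
\end{quote}
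Indeed, it solves a nonsingular linear system over $\C_\iota$ with a real right-hand side.

Tie three \emph{constant rows} with base values $(1,0),(0,1),(1,-1)$ to $\vc_1,\vc_2$. They are real on $S$. A \emph{register} is a row joined to $\vc_2$ whose base value has the form $(p,0)$ with $p\neq0$. Its \emph{content} is its first entry. Its second entry is real on $S$.

\begin{Lem}\label{gates}
Given registers with base contents $p$ and $q$, a bounded number of tied vectors produces a register with base content $q^{-1}p$. The same holds for $p+q$ if $p+q\ne0$. The base values of the new products do not depend on $p$ and $q$.
\end{Lem}
\begin{proof}
In the chains below, each vector is tied to its predecessor and to the constant row or column above the arrow:
$$(p,0)\xrightarrow{(0,1)}\binom{p^{-1}}0,\qquad
(q,0)\xrightarrow{(1,-1)}\binom{q^{-1}}{q^{-1}}\xrightarrow{\ \vc_1\ }(0,q)\xrightarrow{(1,0)}\binom0{q^{-1}}.$$
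Tie the row $(p,q)$ to the ends of these two chains. Continue with one of
$$(p,q)\xrightarrow{(0,1)}\binom{p^{-1}q}{-1}\xrightarrow{\ \vc_2\ }(q^{-1}p,0),\qquad
(p,q)\xrightarrow{(1,-1)}\binom{(p+q)^{-1}}{(p+q)^{-1}}\xrightarrow{\ \vc_2\ }(p+q,0).$$
Each pair of parents forms an invertible matrix, and every product is $0$, $1$ or $-1$.
\end{proof}

A \emph{source of type $j$} is made as follows. Tie a new register with base content $1$ to $\vc_1,\vc_2$. Its content $s$ is one of the real coordinates of $S$. Then use Lemma \ref{gates} to form a register for the expression $(h_j+1)^{-1}(h_j+s)$. This register is the source.

Let $\xi$ denote all coordinates of $S$ except the coordinates $s$ of the sources, and let $\xi^\#$ be its base value. At $\xi=\xi^\#$, all operations of Lemma \ref{gates} are performed exactly. For other $\xi$ they are perturbed. Even so, by $(*)$, the content $x$ of a source of type $j$ satisfies
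$$\im x=t\,\iota_j$$
for a real analytic function $t$ of its own $s$ and of $\xi$. At $\xi=\xi^\#$, a direct calculation gives
\begin{equation}\label{src}
t=\frac{1-s}2,\qquad x=1-t+t\iota_j .
\end{equation}
So we may replace each $s$ by $t$ as a coordinate of $S$. We call $t$ the \emph{size} of the source. A source is real exactly when its size is zero.

We now multiply sizes. Take sources of different types with contents $x_1,x_2$. Add three new sources: $x_3$ of the type of $x_1$, $x_4$ of the type of $x_2$, and $x_5$ of the third type. Denote the sizes by $t_1,\dots,t_5$. Form a register for the expression
$$x_2^{-1}x_1+x_3+x_4+x_5 .$$
Lemma \ref{gates} applies, as the successive base contents are $1,2,3,4$. Join this register to $\vc_1$. We call this extra position a \emph{test}. If $E(t_1,\dots,t_5,\xi)$ is the content of the register, the test imposes $\im E=0$.

\begin{Lem}\label{mult}
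At the base point, the derivative of $\im E$ in $(t_3,t_4,t_5)$ is invertible. The local solution of $\im E=0$ satisfies
$$t_5=t_1t_2\,\chi(t_1,t_2,\xi),$$
where $\chi$ is analytic and does not vanish.
\end{Lem}
\begin{proof}
By (\ref{src}), the three partial derivatives are $\ii,\jj,\kk$ in some order. So there is a unique local solution $(t_3,t_4,t_5)$, analytic in $(t_1,t_2,\xi)$.

Let $t_2=0$, and try $t_4=t_5=0$. If $x_1$ has type $j$, all five sources then have entries in $\C_{\iota_j}$. By $(*)$, $E\in\C_{\iota_j}$ for every $t_1,t_3,\xi$. So $\im E=0$ is one real equation. Its derivative in $t_3$ is $1$ at the base point, so it has a solution near that point. By uniqueness, $t_5=0$ whenever $t_2=0$. In the same way, $t_5=0$ whenever $t_1=0$. Thus $t_5=t_1t_2\chi$ with $\chi$ analytic.

At $\xi=\xi^\#$, by (\ref{src}), the component of $x_2^{-1}x_1$ along the third imaginary unit is $\pm t_1t_2/|x_2|^2$. Only $x_5$ can cancel it. Hence $\chi=\pm1$ at the base point.
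\end{proof}

\begin{Prop}\label{template}
For every $N\ge2$, there is a set $\Gamma$ of $O(\log N)$ positions, in $O(\log N)$ rows and columns, such that $\im(AB)_\Gamma$ has order $N$ at some pair $(A,B)$. Both factors have rank $2$, no row of $A$ is zero, and no column of $B$ is zero.
\end{Prop}
\begin{proof}
Call a source \emph{free} if it is not one of the three new sources of a test. By Lemma \ref{mult}, the conditions of any sequence of tests have a block triangular derivative in the new sizes, with invertible diagonal blocks. So they form a submersion on $S$. Its zero set $S'$ has as coordinates $\xi$ and the sizes of the free sources.

Start with one free source of size $t$. Repeated squaring reaches $t^N$ with at most $2\log_2N$ multiplications. When two factors have the same type, we first multiply one of them by a new free source of another type. This changes its type. After at most $4\log_2N$ tests, we have a source whose size on $S'$ is
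$$t^N\prod_j\tau_j^{n_j}$$
times a nonvanishing analytic function. Here the $\tau_j$ are the sizes of the additional free sources, and the $n_j$ are nonnegative integers. Join this last source to $\vc_1$. Let $\Gamma$ consist of this position, the tests and $\Gamma_0$.

Choose a point of $S'$ close to the base point, with $t=0$ and all $\tau_j\ne0$. Near it on $S'$, the imaginary part of the last product has modulus comparable to $|t|^N$. By Lemma \ref{calc}(a) and (b), $\im(AB)_\Gamma$ has order $N$ there. The remaining assertions hold at the base point, and hence nearby.
\end{proof}

\begin{Thm}\label{mask}
There is an absolute constant $C_0$ with the following property. Suppose that $r,N\ge2$ and $m,n\ge r+C_0\log_2N$. Then there is an $m\times n$ mask such that, for almost every gray image $D$, the residual $R$ has order $N$ at an exact fit whose two factors have rank $r$.
\end{Thm}
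\begin{proof}
Let $D=G(\ii+\jj+\kk)$. Replacing $B$ by $B(\ii+\jj+\kk)^{-1}$ is a linear change of coordinates, which turns the data into $G$ and divides $\|R\|$ by $\sqrt3$. So we may take $D=G$.

(1) Let $r=2$. Attach a separate link to the row and column of each position $e\in\Gamma$. Let $\Omega$ consist of the observations of all these links. They are distinct positions, and $\Gamma$ itself is not observed. For almost every $G$, Theorem \ref{link} applies to every link.

Take the pair of Proposition \ref{template}, and multiply its first factor by a small positive number. This preserves the order, and makes each product on $\Gamma$ smaller in modulus than the number $u_0$ of its link. Theorem \ref{link} extends the pair to an exact fit, near which
$$\|R\|\asymp\|\im(AB)_\Gamma\|+\sum_{e\in\Gamma}\|\vy_e\| .$$
Each $\vy_e$ is a submersion in the new variables of its own link, and does not involve those of other links. So the old rows and columns, together with all $\vy_e$, are part of a coordinate system. Hence $R$ has order $N$.

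(2) Let $r>2$. Add $r-2$ fully observed rows and columns, as in the coning operation of \cite{KNN16}. Partition $G$ into blocks $G_{ij}$, with $G_{22}$ of order $r-2$. For almost every $G$, the block $G_{22}$ is invertible and, by Fubini's theorem, part (1) applies to $G'=G_{11}-G_{12}G_{22}^{-1}G_{21}$. Let $(A',B')$ be the fit it gives.

Apply block elimination with pivot $G_{22}$ to the rows of $G$ and $A$, and to the columns of $G$ and $B$. Since the new rows and columns are fully observed, this changes $R$ by an invertible linear map. So we may assume that $G=\operatorname{diag}(G',I_{r-2})$, with the exact fit $A=\operatorname{diag}(A',I_{r-2})$, $B=\operatorname{diag}(B',I_{r-2})$. The new observations are
$$A_{11}B_{12}+A_{12}B_{22}=O,\qquad A_{21}B_{11}+A_{22}B_{21}=O,\qquad A_{21}B_{12}+A_{22}B_{22}=I_{r-2}.$$
Their derivative in $(A_{12},B_{21},A_{22})$ is invertible. On their solution set,
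$$(AB)_{11}=A_{11}JB_{11},\qquad J=I_2+B_{12}B_{22}^{-1}A_{22}^{-1}A_{21},$$
and the map to $(A_{11}J,B_{11})$ is a submersion. By Lemma \ref{calc}(a) and (b), $R$ has order $N$.

We have used $r+O(\log N)$ rows and columns. Any further ones are left unobserved, which only adds coordinates to $\vz$.
\end{proof}

\section{Convergence Analysis}

A large KL exponent does not by itself make a given algorithm slow. In this section, we determine the rate of (\ref{alg}). In the first three statements, $D$ and $\Omega$ are arbitrary, $\lambda>0$, and $\W^\#$ is an exact fit at which $R$ has order $N\ge2$.

\begin{Lem}\label{normal}
There are analytic coordinates $\vw=(\vy,t,\vz)$ centered at $\W^\#$ in which
$$F=\frac12\|\vy\|^2+\frac{t^{2N}}{2N}.$$
The KL exponent at $\W^\#$ is $1-\frac1{2N}$, and it is attained.
\end{Lem}
\begin{proof}
We start from $F\asymp\|\vy\|^2+t^{2N}$. The Hessian in $\vy$ is positive definite at the origin. By the analytic Morse lemma with parameters, a change of $\vy$ gives $F=\frac12\|\vy\|^2+g(t,\vz)$, where $g$ is the local minimum of $F$ over $\vy$. Thus $g\asymp t^{2N}$. Being analytic, $g$ is $t^{2N}$ times a positive analytic function, which can be absorbed into $t$.

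Now $\nabla F=(\vy,t^{2N-1},\0)$. So $F^\theta\le\mu\|\nabla F\|$ holds for $\theta=1-\frac1{2N}$, and fails along $\vy=\0$ for every smaller $\theta$.
\end{proof}

\begin{Lem}\label{iter}
In these coordinates, the LRQD iteration is $\vw^+=\vw-M(\vw)\nabla F(\vw)$, where $M$ is an analytic real matrix function. At $\vw=\0$, it satisfies $\langle M\ve,\ve\rangle>0$ for all $\ve\ne\0$, and $\|I-M_{\vy\vy}\|_2<1$.
\end{Lem}
\begin{proof}
Put $H=A-A^+$ and $K=B-B^+$. Substituting $X=AB-R$ in (\ref{alg}) gives $L_\W(H,K)=\nabla F(\W)$, where
$$L_\W(H,K)=\Big(H(BB^*+\lambda I_r),\ \big((A^+)^*A^++\lambda I_r\big)K+(A^+)^*HB+H^*R\Big).$$
Regard $A^+$ and $R$ as functions of $\W$. Then $L_\W$ is a real linear operator which is block triangular, invertible and analytic in $\W$. At $\W^\#$ we have $R=O$ and $A^+=A$. So, for $\bH=(H,K)\ne\0$,
\begin{align*}
\langle L_{\W^\#}\bH,\bH\rangle&=\lambda\|\bH\|^2+\|HB\|^2+\|AK\|^2+\langle HB,AK\rangle\\
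&>\frac12\|HB+AK\|^2\ge\frac12\|(HB+AK)_\Omega\|^2=\frac12\langle\nabla^2F\,\bH,\bH\rangle .
\end{align*}

Let $\vw=\phi(\W)$ be the coordinate map. The stated form holds with
$$M=\left(\int_0^1d\phi\big(\W+\tau(\W^+-\W)\big)\,d\tau\right)L_\W^{-1}\,d\phi(\W)^\T .$$
At $\W^\#$, take $\bH=L_{\W^\#}^{-1}d\phi^\T\ve$, so that $M\ve=d\phi\,\bH$. The Hessian form at a critical point does not depend on the coordinates. Thus the last inequality becomes $\langle M\ve,\ve\rangle>\frac12\|(M\ve)_\vy\|^2$. For $\ve=(\vy,0,\0)\ne\0$, this says that $\|\vy-M_{\vy\vy}\vy\|<\|\vy\|$.
\end{proof}

\begin{Thm}\label{rate}
Suppose that $A^\#$ and $B^\#$ have rank $r$. Then $\W^\#$ has a neighborhood from which every LRQD sequence converges to a global minimizer $\Z^\infty=(A^\infty,B^\infty,X^\infty)$. For almost every initial point in this neighborhood,
\begin{equation}\label{rates}
\|\Z^{(k)}-\Z^\infty\|\asymp\|X^{(k)}-X^\infty\|\asymp k^{-\frac1{2N-2}},\qquad f(\Z^{(k)})\asymp k^{-\frac N{N-1}}.
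\end{equation}
\end{Thm}
\begin{proof}
Write the iterates as $\vw_k=(\vy_k,t_k,\vz_k)$. We work in a ball $\|\vw\|\le\delta$. The constants $C,C_1,C_2,C_3$ below do not depend on the small number $\delta$.

(1) We first show convergence, by the usual KL argument. By Lemma \ref{iter}, $\|\vw^+-\vw\|\asymp\|\nabla F(\vw)\|$. With (\ref{descent}), Lemma \ref{normal} and concavity, this gives
\begin{equation}\label{length}
\|\vw^+-\vw\|\le C\left(F(\vw)^{\frac1{2N}}-F(\vw^+)^{\frac1{2N}}\right).
\end{equation}
Hence a sequence starting close enough to $\0$ stays in the ball and has finite length. Its limit is a critical point, so it has the form $\vw_\infty=(\0,0,\vz_\infty)$.

By Lemma \ref{iter}, there is $\rho\in(0,1)$ such that, in the ball, $\|I-M_{\vy\vy}\|_2\le\rho$ and
\begin{equation}\label{step}
\|\vy^+\|\le\rho\|\vy\|+C|t|^{2N-1},\qquad|t^+-t|\le C\left(\|\vy\|+|t|^{2N-1}\right).
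\end{equation}
Choose $\eta\in(0,\frac1{2C})$ with $\rho_1=(1-2C\eta)^{2N-1}>\rho$. Then take $\delta$ so small that $\delta^{2N-2}\le\eta$ and $\rho+C\delta^{2N-2}/\eta<\rho_1$.

(2) Suppose that $\|\vy_k\|<\eta|t_k|$ for some $k$. By (\ref{step}),
$$|t_{k+1}|\ge(1-2C\eta)|t_k|,\qquad\|\vy_{k+1}\|<\rho_1\eta|t_k|\le\eta|t_{k+1}| .$$
So the supposition holds for all later $k$. The vectors $\vv_k=\vy_k/t_k^{2N-1}$ satisfy $\|\vv_{k+1}\|\le(\rho\|\vv_k\|+C)/\rho_1$, and are therefore bounded. We have
$$t_{k+1}=t_k-\big(M_{t\vy}(\vw_k)\vv_k+M_{tt}(\vw_k)\big)t_k^{2N-1},$$
so $t_{k+1}/t_k\to1$. With $M^\infty=M(\vw_\infty)$, it follows that
$$\vv_{k+1}=(I-M^\infty_{\vy\vy})\vv_k-M^\infty_{\vy t}+o(1).$$
Hence $\vv_k\to\vv=-(M_{\vy\vy}^\infty)^{-1}M^\infty_{\vy t}$. For $\ve=(\vv,1,\0)$ we have $(M^\infty\ve)_\vy=\0$. Thus, for small $\delta$,
$$\kappa=M^\infty_{t\vy}\vv+M^\infty_{tt}=\langle M^\infty\ve,\ve\rangle>0 .$$
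Therefore $t_{k+1}^{2-2N}-t_k^{2-2N}\to(2N-2)\kappa$. This gives $|t_k|\asymp k^{-1/(2N-2)}$ and $F(\vw_k)\asymp t_k^{2N}$. Summing (\ref{length}), we get $\|\vw_k-\vw_\infty\|\asymp|t_k|$. Since $X$ is a polynomial in $\W$, this proves (\ref{rates}), except for the lower bound on $\|X^{(k)}-X^\infty\|$.

The pairs of factors of rank $r$ form one orbit under $(A,B)\mapsto(UA,BV)$ with $U,V$ invertible. So $(A,B)\mapsto AB$ has constant rank near $\W^\infty$. By the rank theorem, for large $k$, there is a pair with product $A^\infty B^\infty=X^\infty$ at distance $O(\|A^{(k)}B^{(k)}-X^\infty\|)$ from $\W^{(k)}$. This pair is an exact fit, so its coordinate $t$ is zero. As $\|A^{(k)}B^{(k)}-X^{(k)}\|\asymp|t_k|^N$, we obtain
$$|t_k|=O\left(\|X^{(k)}-X^\infty\|+|t_k|^N\right).$$
Since $N\ge2$, the lower bound follows.

(3) It remains to show that the initial points with $\eta|t_k|\le\|\vy_k\|$ for all $k$ form a null set. The argument is of the stable manifold type; compare \cite{Sh87}. For such a sequence, (\ref{step}) gives $\|\vy_{k+1}\|\le\rho_1\|\vy_k\|$. So $\|\vy_k\|+|t_k|\le C_1\delta\rho_1^k$.

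Take two such sequences $\vw_k$ and $\vw_k'$. On the segment between $\vw_k$ and $\vw_k'$, the derivative of the iteration map is $I-M\operatorname{diag}(I,0,O)+O(\delta\rho_1^k)$. Put $a_k=\|\vy_k-\vy_k'\|$ and $\vb_k=(t_k-t_k',\vz_k-\vz_k')$. For small $\delta$,
$$a_{k+1}\le\rho_1a_k+C_2\delta\rho_1^k\|\vb_k\|,\qquad\|\vb_{k+1}-\vb_k\|\le C_2a_k+C_2\delta\rho_1^k\|\vb_k\| .$$
Summing these inequalities, we see that $\Delta=\sum_k\|\vb_{k+1}-\vb_k\|$ is finite and
$$\Delta\le C_3\Big(a_0+\delta\sup_k\|\vb_k\|\Big)\le C_3\left(a_0+\delta\|\vb_0\|+\delta\Delta\right).$$
If $C_3\delta\le\frac14$, then $\Delta\le\frac43C_3a_0+\frac13\|\vb_0\|$. Since $t_k-t_k'\to0$, we have $|t_0-t_0'|\le\Delta$. Hence
$$|t_0-t_0'|\le2C_3\|\vy_0-\vy_0'\|+\|\vz_0-\vz_0'\| .$$
So these initial points lie on the graph of a Lipschitz function of $(\vy,\vz)$, which is a null set.
\end{proof}

Theorem \ref{mask}, Lemma \ref{normal} and Theorem \ref{rate} together give the main result.

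\begin{Thm}\label{main}
Suppose that $r,N\ge2$ and $m,n\ge r+C_0\log_2N$. Then there is an $m\times n$ mask such that, for almost every gray image, (\ref{model}) has an exact fit with KL exponent $\theta=1-\frac1{2N}$. For every $\lambda>0$, this fit has a neighborhood in which almost every initial point yields an LRQD sequence that converges to a global minimizer and satisfies (\ref{rates}). In particular,
$$\|\Z^{(k)}-\Z^\infty\|\asymp k^{-\frac{1-\theta}{2\theta-1}}.$$
\end{Thm}

Finally, we compare this exponent with the worst possible one.

\begin{Cor}
Let $r\ge2$ and $m=n\ge r+C_0$. For every mask and all quaternion data, every exact fit has $1-\theta\ge9^{-8rn}$. For some mask and almost every gray image, some exact fit has $1-\theta\le2^{-(n-r)/C_0}$.
\end{Cor}
\begin{proof}
For a nonempty mask, $F$ is a polynomial of degree $4$ in $8rn$ real variables, so Theorem \ref{DK} gives the first claim. The empty mask is trivial. For the second claim, take $N=\lfloor2^{(n-r)/C_0}\rfloor$ in Theorem \ref{main}.
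\end{proof}

\section{Three Cases with Exponent $\frac12$}

By the real or complex model of a gray image, we mean (\ref{model}) with data $G$ and with $\Q$ replaced by $\R$ or $\C$. For such data, the iteration (\ref{alg}) preserves real and complex factors. The real case of the next theorem is contained in \cite[Proposition 3.4]{JO26}.

\begin{Thm}\label{half}
Let the mask be arbitrary. Every exact fit has KL exponent $\frac12$, and every LRQD sequence converging to one does so R-linearly, in each of the following cases:

(1) the quaternion model of any rank, for almost every color image;

(2) the real or complex model of any rank, for almost every gray image;

(3) the quaternion model with $r=1$, if no observed entry is zero.
\end{Thm}
\begin{proof}
It suffices to show that $R$ is clean at every exact fit. Then $F=\frac12\|\vy\|^2$ in suitable coordinates, as in Lemma \ref{normal}, and Theorem \ref{source} applies. Its proof uses the KL inequality only at the iterates, so it also covers (2).

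(1) Let $\Phi(A,B)=(AB)_\Omega$, and let $V$ be the space of pure matrices supported on $\Omega$. The algebraic set $\Phi^{-1}(V)$ is a finite union of smooth manifolds. Apply Sard's theorem to $\Phi$ as a map from each of them to $V$. For almost every $D_\Omega\in V$, it shows that the range of $d\Phi$ contains $V$ at every exact fit.

Let $E$ be supported on $\Omega$ and orthogonal to this range, which means that
$$EB^*=O,\qquad A^*E=O.$$
Every such $E$ is orthogonal to $V$, and hence real. But then $\ii E=E\ii$ satisfies the same two equations, so it is real too. Thus $E=O$, and $R$ is a submersion.

(2) Repeat the argument with the space $V$ of real matrices supported on $\Omega$. Over $\R$, this is the whole target space. Over $\C$, both $E$ and $\ii E$ are orthogonal to $V$, so $E=O$.

(3) At an exact fit, $a_i^\#\ne0$ and $b_j^\#\ne0$ for $(i,j)\in\Omega$. For such indices, write $a_i=a_i^\#x_i$ and $b_j=y_j^{-1}b_j^\#$. Then $R_{ij}=a_i^\#(x_i-y_j)y_j^{-1}b_j^\#$. So the zero set of $R$ and the kernel of $dR$ are given by the same linear equations $x_i=y_j$, $(i,j)\in\Omega$.
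\end{proof}

\section{Concluding Remarks}

The gradient and the KL inequality of \cite{CQZX20} carry over from real to quaternion variables by taking real coordinates. Theorems \ref{main} and \ref{half} show that generic linear convergence does not carry over in this way. For gray images, passing to quaternion factors can create minimizers with exponents exponentially close to $1$, and noise in the gray levels does not remove them. Noise in all three color channels does remove them among exact fits.

Our masks do not determine the image uniquely, and the slow fits are not gray at all unobserved positions. An initial point drawn from a positive density is slow with positive probability, but we have not estimated this probability. We also do not know whether Theorem \ref{main} has an analogue for images with exactly two channels, or for stationary points with nonzero residual of generic color images.

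\end{document}
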